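# THE COST OF CHOOSING A SOBOLEV TEST OF UNIFORMITY FROM THE DATA

Claude

*Autonomous unpublished manuscript*

A Sobolev test of uniformity in which the whole sequence of weights is estimated is compared with the best Sobolev test against each alternative whose density is bounded by a fixed constant. On spheres and projective spaces of dimension $m\ge2$, if the best test needs $N$ observations, then the data-driven test needs at most a constant times $N^{2m/(2m-1)}$. In the worst case, no test of any kind does better. On other compact homogeneous manifolds, with $N$ measured by the best signal-to-noise ratio, the optimal exponent is found when the eigenvalue multiplicities of the Laplacian grow at least polynomially. When these multiplicities do not tend to infinity, no finite bound exists.

**1. Introduction.** Many tests of uniformity in directional statistics belong to Giné's [6] class of Sobolev tests. A member of this class gives a weight to each eigenspace of the Laplacian, and its power depends heavily on these weights. A statistician who knew the alternative could use the weights of Beran [2]. Jupp [14] proposed letting the data choose the weights. This paper determines how close such a choice can come to the best one.

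Jupp's test, which builds on Ledwina's [17] data-driven smooth test, gives weight 1 to the first $\hat k$ eigenspaces and weight 0 to the rest. It is consistent against every alternative, but Reverbel [20] showed that it misses some contiguous alternatives which other Sobolev tests detect. Detection thresholds for fixed weights were obtained by García-Portugués, Paindaveine and Verdebout [5]. Selection of a kernel from a finite-dimensional family by sample splitting was studied by Gretton et al. [8] and, on spheres, by Fernández-de-Marcos and García-Portugués [4]. There is also an extensive theory of tests that adapt to unknown smoothness by searching over a bandwidth or a cut-off [10, 12, 15, 21], in which adaptation costs a power of $\log\log n$. None of these results compares a data-driven test with the entire Sobolev class.

For that comparison the cost is a power of the sample size, and the power depends on the manifold. Fix a level, a power and an upper bound on the alternative densities. Let the sample space be a sphere or a projective space of dimension $m\geq2$. A single invariant test is constructed with the following property: whenever some Sobolev test attains the required power with $N$ observations, this test attains it with

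$$CN^{2m/(2m-1)}$$

observations. No test, Sobolev or otherwise, has this property with a smaller order of magnitude. The exponent is $4/3$ on $S^2$ and $6/5$ on $SO(3)$. The result is unchanged if the competitors include all tests that reject for large values of a sum, over pairs of observations, of an arbitrary function of their distance.

On general manifolds, $N$ is defined through the largest signal-to-noise ratio of a Sobolev statistic. If the manifold is homogeneous and its $k$th smallest multiplicity is of order $k^\gamma$ with $\gamma>0$, then the optimal exponent is $(2\gamma+2)/(2\gamma+1)$. On the square torus this gives $m/(m-1)$ for $m\ge5$, whereas for $m\le4$ there is no finite bound. No compact manifold without boundary has a smaller exponent than the sphere of the same dimension.

Section 2 identifies the sample size of the best Sobolev test and defines the data-driven test. The upper and lower bounds are proved in Section 3 and are specialized to particular manifolds in Section 4. Section 5 compares the test with those based on a cut-off.

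## 2. Sobolev tests and the choice of weights.

2.1. *Sobolev statistics.* Let $M$ be a compact connected Riemannian manifold of dimension $m$, without boundary, and with uniform probability measure $\mu$. Let $E_1,E_2,\ldots$ be the eigenspaces of the Laplacian for the nonzero eigenvalues $\lambda_k$, and let $d_k=\dim E_k$. Write $\Pi_k(x,y)$ for the kernel of the orthogonal projection onto $E_k$. The kernels $p_k=d_k^{-1/2}\Pi_k$ are orthonormal in $L^2(\mu\otimes\mu)$. The manifold is *homogeneous* if its isometries act transitively, and in that case $\Pi_k(x,x)=d_k$.

The $L^2$ norm on $M$ or $M\times M$ is written $\|\cdot\|$, and the $\ell^2$ norm of a sequence is written $|\cdot|$. A kernel $g$ acts on functions by $gu(x)=\int g(x,y)u(y)\,d\mu(y)$.

Throughout, $0<\alpha<\beta<1$ and $B\ge2$ are fixed, and $\mathcal F$ is the set of nonuniform densities $f\le B$ with respect to $\mu$. For $f\in\mathcal F$ put $u=f-1$, so that $\sup|u|\le B$ and $\|u\|^2\le B$. The subscripts $f$ and $0$ refer to random sampling from $f$ and from $\mu$. The letters $c$ and $C$ denote positive constants which may change from line to line. They may depend on $M,\alpha,\beta,B$ and the other fixed parameters, but not on $f$ or the sample size.

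For weights satisfying $\sum_k a_k^2d_k<\infty$, Giné's statistic is

$$T_n=\frac1n\sum_{i,j}\sum_k a_k^2\,\Pi_k(x_i,x_j).$$

It is convenient to omit the terms with $i=j$. For $n\ge2$, put $w_k=a_k^2d_k^{1/2}$ and

$$Z_k=\frac1{n-1}\sum_{i\ne j}p_k(x_i,x_j),\qquad U_w=\sum_kw_kZ_k. \tag{2.1}$$

The *Sobolev test with weights $w$* rejects uniformity when $U_w$ exceeds the upper $\alpha$ quantile of its exact null distribution. If $M$ is homogeneous, then $T_n$ is an increasing affine function of $U_w$, and so this is Giné's test. Under uniformity, $U_w$ has mean 0 and variance $\sigma_w^2=2n|w|^2/(n-1)\le4|w|^2$.

2.2. *The best Sobolev test.* For $f\in\mathcal F$, define

$$\delta_k=\langle u,p_ku\rangle=\frac{\|\Pi_ku\|^2}{\sqrt{d_k}},\qquad \Delta=\Delta(f)=\Big(\sum_k\delta_k^2\Big)^{1/2}. \tag{2.2}$$

Then $0<\Delta\le\|u\|^2$.

LEMMA 2.1. *For $f\in\mathcal F$,*

$$E_fU_w=n\sum_kw_k\delta_k,\qquad \operatorname{var}_fU_w\le B^2\sigma_w^2+4B\big(\sup_ka_k^2\big)E_fU_w .$$

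*Moreover, $\sup_ka_k^2\le|w|$.*

PROOF. Put $h=\sum w_kp_k$. The mean and the last assertion are immediate. The variance formula for $U$-statistics gives

$$\operatorname{var}_fU_w\le4n\int(hu)^2f\,d\mu+\frac{2n}{n-1}E_fh(x_1,x_2)^2 .$$

The second term is at most $B^2\sigma_w^2$. The operator $h$ has eigenvalues $a_k^2$, and so $\|hu\|^2\le(\sup_k a_k^2)\langle u,hu\rangle$. □

Thus the largest value of the signal-to-noise ratio $E_fU_w/|w|$ is $n\Delta$. It is attained at $w=\delta$, which is admissible because $\sum\delta_kd_k^{1/2}=\|u\|^2$. On spheres these are the weights of Beran's [2] locally most powerful invariant test.

PROPOSITION 2.2. (i) *There is a constant $C_0$ such that, if $f\in\mathcal F$ and $E_fU_w\ge C_0|w|>0$, then the Sobolev test with weights $w$ has power at least $(1+\beta)/2$. In particular, this holds for $w=\delta$ when $n\ge C_0/\Delta$.*

(ii) *Let $z>0$. As $n\Delta\to0$, uniformly in $w\neq0$ and $f\in\mathcal F$,*

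$$P_f(U_w>z\sigma_w)\le B^2/(B^2+z^2)+o(1).$$

PROOF. By Chebyshev's inequality, the critical value is at most $2|w|/\sqrt\alpha$. If $x=E_fU_w/|w|>2/\sqrt\alpha$, then Lemma 2.1 bounds the probability of acceptance by $(4B^2+4Bx)/(x-2/\sqrt\alpha)^2$. This gives (i). Part (ii) follows from Lemma 2.1 and Cantelli's inequality. □

Part (ii) does not cover all exact critical values, because a heavy-tailed statistic can have quantiles much smaller than its standard deviation. This restriction can be removed when $M$ is *two-point homogeneous*, that is, when the isometries act transitively on the pairs of points at each given distance. These manifolds are the spheres and the projective spaces.

PROPOSITION 2.3. *Let $M$ be two-point homogeneous. For every $\varepsilon>0$ there is $c>0$ with the following property. If $f\in\mathcal F$ and $n\Delta(f)\le c$, then*

$$\Big|P_f\Big(\sum_{i<j}h(x_i,x_j)>t\Big)-P_0\Big(\sum_{i<j}h(x_i,x_j)>t\Big)\Big|\le\varepsilon$$

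*for every real $t$ and every real measurable function $h$ of the distance.*

The proof is given in the Appendix. On these manifolds, $\Delta^2$ is the chi-squared divergence between the distributions, under $f$ and under $\mu$, of the distance between two observations. A related comparison of these two distributions is used by Jiang and Pham [13] on high-dimensional spheres.

Let $N(f)$ be the smallest sample size at which some Sobolev test has power at least $\beta$ against $f$. Propositions 2.2 and 2.3 show that, on two-point homogeneous manifolds,

$$c/\Delta(f)\le N(f)\le C/\Delta(f),\qquad f\in\mathcal F. \tag{2.3}$$

The same bounds hold if all the statistics of Proposition 2.3 are allowed in the definition of $N(f)$. The upper bound holds on every $M$.

On an arbitrary $M$, define $n^*(N)$ as the smallest $n$ for which some level $\alpha$ test based on $n$ observations has power at least $\beta$ against every $f\in\mathcal F$ with $\Delta(f)\ge1/N$. All tests, including randomized ones, are allowed, and $n^*(N)=\infty$ if there is no such $n$.

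2.3. *Data-driven weights.* Suppose that the eigenspaces can be numbered so that

$$d_k\ge c_0k^\gamma,\qquad k\ge1, \tag{2.4}$$

for some positive $c_0$ and $\gamma$. Fix an integer $r\ge2$ such that $b=\gamma(r-1)/2$ exceeds $1/2$. Split the sample into $r+1$ groups of size $q=\lfloor n/(r+1)\rfloor\ge2$, discarding any remainder. For $l=0,\ldots,r$, let $Z_k^{(l)}$ be the statistic (2.1) calculated from group $l$.

For $K\ge1$, put $\omega_k(K)=K^{-1/2}\min\{1,(K/k)^b\}$. Define preliminary weights

$$v_k=\frac1{\sqrt k\,\log(ek)}+\omega_k\big(q^{2/(\gamma+1)}\big)\quad\text{for }k\le q^{2/\gamma},\qquad v_k=0\quad\text{otherwise}. \tag{2.5}$$

Since $b>1/2$, these satisfy $|v|\le C$. The data-driven weights are

$$\hat w_k=v_k\prod_{l=1}^r\big(1+\max\{Z_k^{(l)},0\}\big). \tag{2.6}$$

The *data-driven test* applies the Sobolev test with weights $\hat w$ to group 0, treating $\hat w$ as fixed. It is invariant under isometries and does not depend on $B$ or $\beta$. Since $\hat w$ is independent of group 0, the test has level $\alpha$ at every sample size.

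Informally, the results of the next section are as follows.

(i) Against any $f\in\mathcal F$, the data-driven test loses at most a factor of order $\Delta^{-1/(2\gamma+1)}$ in sample size.

(ii) A bounded alternative can be hidden in $\sqrt K$ out of $K$ eigenspaces in such a way that every test loses a factor of order $K^{1/4}$.

(iii) On homogeneous manifolds with $d_k$ of order $k^\gamma$, the two bounds agree.

These are made precise in Theorems 3.1, 3.2 and 3.3.

## 3. Bounds on the sample size.

THEOREM 3.1. *Assume* (2.4). *There is a constant $C$ such that the data-driven test has power at least $\beta$ against $f\in\mathcal F$ whenever*

$$n\ge C\Delta^{-(2\gamma+2)/(2\gamma+1)}, \tag{3.1}$$

*and also whenever*

$$n\ge C\Delta^{-1}\rho^{1/(2\gamma+1)}\sqrt{\log(e\rho)},\qquad\text{where }\rho=\|f-1\|^2/\Delta\ge1. \tag{3.2}$$

PROOF. Since $\Delta\le B$, either condition gives $q\geq2$ when $C$ is large. Put

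$$\theta_k=q\delta_k,\qquad w_k=v_k(1+\theta_k)^r,\qquad\Gamma=\sum_kw_k\theta_k .$$

The first step is to show that the power is at least $\beta$ once $\Gamma$ exceeds a constant.

By Lemma 2.1, $Z_k^{(l)}$ has mean $\theta_k$ and variance at most $C(1+\theta_k)$. Hence, for $0<\tau\le1/2$,

$$P_f\big(1+\max\{Z_k^{(l)},0\}<\tau(1+\theta_k)\big)\le C\tau .$$

Indeed, the event is empty unless $1+\theta_k>1/\tau$. It implies $Z_k^{(l)}-\theta_k\le-(1+\theta_k)/2$, which has probability at most $C/(1+\theta_k)$. It follows that $P_f(\hat w_k<\tau^rw_k)\le C\tau$. Markov's inequality, applied to $\sum_kw_k\theta_k\mathbf 1\{\hat w_k<\tau^rw_k\}$, now gives

$$P_f\Big(\sum_k\hat w_k\theta_k\ge\tau^r\Gamma/2\Big)\ge1-C\tau .$$

Independence of the groups gives $E_f\hat w_k^2\le Cw_k^2$, and so $|\hat w|\le|w|/\tau$ with probability at least $1-C\tau^2$. For any $t>0$, separating the indices with $\theta_k\le t$ from the others gives $|w|\le C(1+t)^r+\Gamma/t$. Thus, with probability at least $1-C\tau$,

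$$\frac{\sum_k\hat w_k\theta_k}{|\hat w|}\ge\frac{\tau^{r+1}}2\cdot\frac{\Gamma}{C(1+t)^r+\Gamma/t}. \tag{3.3}$$

Choose $\tau$ so that this probability is at least $(1+\beta)/2$, and take $t=4C_0\tau^{-r-1}$. If $\Gamma$ exceeds a suitable constant, then the right-hand side of (3.3) is at least $C_0$. Proposition 2.2(i), applied conditionally on $\hat w$, shows that the power is at least $\{(1+\beta)/2\}^2\ge\beta$.

The second step is to bound $\Gamma$ from below. Let $K\ge1$ and $L>0$ be such that $\omega_k(K)\le Lv_k$ for all $k\le q^{2/\gamma}$. For $k\le K$, use $\theta_k^2\le\theta_k(1+\theta_k)^r$. For $k>K$, comparison of $\theta_k$ with $(k/K)^{\gamma/2}$ gives

$$\theta_k^2\le(k/K)^{\gamma/2}\theta_k+(K/k)^b\,\theta_k^{r+1}.$$

By (2.2) and (2.4),

$$\sum_kk^{\gamma/2}\theta_k\le Cq\|u\|^2,\qquad\sum_{k>q^{2/\gamma}}\theta_k^2\le\|u\|^4/c_0\le C .$$

Summing over $k$ therefore yields

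$$q^2\Delta^2\le L\sqrt K\,\Gamma+Cq\|u\|^2K^{-\gamma/2}+C. \tag{3.4}$$

Take first $K=q^{2/(\gamma+1)}$ and $L=1$. Then $qK^{-\gamma/2}=\sqrt K$, and (3.4) gives

$$\Gamma\ge q^{(2\gamma+1)/(\gamma+1)}\Delta^2-C.$$

This proves that (3.1) is sufficient.

Next take $K=\rho^{4/(2\gamma+1)}$. Since $b>1/2$, the first term of (2.5) allows $L=C\log(eK)$. Also $\|u\|^2K^{-\gamma/2}=\Delta K^{1/4}$. Hence (3.4) gives

$$\Gamma\ge\frac{(q\Delta)^2-Cq\Delta K^{1/4}-C}{C\sqrt K\log(eK)},$$

which proves that (3.2) is sufficient. □

REMARK. On $\mathcal F$, the Hellinger distance from uniformity is of order $\|f-1\|$, and so the Neyman–Pearson test needs of order $\|f-1\|^{-2}$ observations. Thus, when (2.3) holds, $1/\rho$ is the efficiency of the best Sobolev test, up to constants. By (3.2), the data-driven test has efficiency bounded away from zero whenever some Sobolev test does. For $f=1+\varepsilon u$ with $u$ fixed and bounded, $\rho$ does not depend on $\varepsilon$. The test therefore attains the $n^{-1/2}$ rate in every such direction.

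For the lower bound, recall that a nonnegative mean vector of $K$ independent unit-variance normal variables can be undetectable while having norm of order $K^{1/4}$. This is shown by placing it on $\sqrt K$ random coordinates; see Baraud [1] and Wei, Wainwright and Guntuboyina [23]. That idea is used below, with eigenspaces in place of coordinates. The new difficulty is that a Gaussian element of the chosen eigenspaces is not uniformly bounded. Rescaling it would lose a logarithmic factor, and so a bounded nonlinear function of it is used instead.

THEOREM 3.2. *Let $s\ge1$ be an integer. Let $F_1,\ldots,F_{s^2}$ be mutually orthogonal nonzero sums of the spaces $E_k$. Suppose that their dimensions $e_j$ and projection kernels $Q_j$ satisfy*

$$e_j\le D,\qquad Q_j(x,x)\le He_j\quad(x\in M).$$

*There is $c>0$, depending only on $H$, $\alpha$ and $\beta$, with the following property. If $0<\varepsilon\le1$ and $n\le cs\sqrt D/\varepsilon^2$, then every level $\alpha$ test has power less than $\beta$ against some smooth density $f$ with*

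$$\sup|f-1|\le\varepsilon,\qquad\Delta(f)\ge c\,\varepsilon^2/\sqrt{sD}.$$

PROOF. In this proof, constants depend only on $H$, $\alpha$ and $\beta$. Two inequalities for an $L$-Lipschitz function $\Phi$ of a standard normal vector will be used (see Chapter 2 of [19]):

$$P(|\Phi-E\Phi|>t)\le2e^{-ct^2/L^2},\qquad Ee^{\Phi-E\Phi}\le E\exp\big(\pi^2\|\nabla\Phi\|^2/8\big). \tag{3.5}$$

*A random covariance.* Divide $\{1,\ldots,s^2\}$ into $s$ sets of size $s$. Form $A$ by choosing one index from each set, uniformly and independently. Put

$$T=s\sqrt D,\qquad R=R_A=\frac1T\sum_{j\in A}e_j^{-1/2}Q_j .$$

Then $|R(x,y)|\le H$, and $R$ is a nonnegative operator of norm at most $1/T$. For two such sets $A$ and $A'$,

$$\iint R_AR_{A'}\,d\mu\,d\mu=\#(A\cap A')/T^2. \tag{3.6}$$

The mean $\bar R=ER$ satisfies $|\bar R|\le H$ and $\|\bar R\|^2=T^{-2}$. At each point, $R-\bar R$ is a sum of $s$ independent centered variables bounded by $2H/s$. Its variance $V(x,y)$ satisfies $V\le H^2/s$ and $\iint V\le s/T^2$. Therefore

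$$E(R-\bar R)^4\le3V^2+4H^2V/s^2\le7H^2V/s,$$

and so $E\iint R^4\le64H^2/T^2$. Call $A$ *regular* if

$$\iint R_A^4\,d\mu\,d\mu\le128H^2/T^2. \tag{3.7}$$

This has probability at least $1/2$.

*A random density.* Let $\xi$ be a standard normal vector in $\bigoplus_jF_j$, independent of $A$. Given $A$, the field $G=R^{1/2}\xi$ is Gaussian with covariance $R$. Define

$$\phi(x)=e^{R(x,x)/2}\sin G(x),\qquad\kappa(x)=e^{R(x,x)/2}\cos G(x).$$

Given $A$,

$$E\phi(x)\phi(y)=\sinh R(x,y),\qquad E\kappa(x)\kappa(y)=\cosh R(x,y). \tag{3.8}$$

Both functions are bounded by $e^{H/2}$. As elements of $L^2(\mu)$, both are $CT^{-1/2}$-Lipschitz functions of $\xi$. Put $\varepsilon_1=\varepsilon e^{-H/2}/2$ and

$$u=\varepsilon_1\Big(\phi-\int\phi\,d\mu\Big),\qquad f=1+u.$$

Then $f$ is a smooth density with $\sup|f-1|\le\varepsilon$.

*The size of $\Delta(f)$.* Given $A$, the variable $Y_0=T\|R^{1/2}\phi\|$ is a $C$-Lipschitz function of $\xi$. By (3.6) and (3.8),

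$$EY_0^2=T^2\iint R\sinh R\ge s\ge1 .$$

Thus (3.5) gives $EY_0^4\le C(EY_0^2)^2$, and the Paley–Zygmund inequality gives $P(Y_0^2\ge s/2\mid A)\ge c$. Let $\Omega$ be the event that $A$ is regular and $Y_0^2\ge s/2$. Then $P(\Omega)\ge c$.

The kernel $R$ is a linear combination of the $p_k$, so that $\langle u,Ru\rangle\le\|R\|\Delta(f)$. Since $\|R\|=\sqrt s/T$ and $\langle u,Ru\rangle=\varepsilon_1^2Y_0^2/T^2$,

$$\Delta(f)\ge\frac{\varepsilon_1^2}{2\sqrt{sD}}\qquad\text{on }\Omega. \tag{3.9}$$

*The overlap of two densities.* Let primes denote an independent copy of the construction. Put

$$X=n\langle u,u'\rangle,\qquad\vartheta=n\varepsilon_1^2/T,\qquad J=\#(A\cap A'),$$

and condition on regular $A$ and $A'$. As a function of $\xi$, the variable $X$ is odd, and so it has mean 0 for each $\xi'$. Its gradient in $\xi$ has norm $\vartheta Y$, where

$$Y=T\,\Big\|R^{1/2}\Big\{\kappa\Big(\phi'-\int\phi'd\mu\Big)\Big\}\Big\| .$$

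The variable $Y$ is a $C$-Lipschitz function of $(\xi,\xi')$. Moreover, $\|R^{1/2}\kappa\|^2\le C/T$, and (3.5) gives $E(\int\phi'd\mu)^2\le C/T$. By (3.8),

$$EY^2\le2T^2\iint R\cosh R\,\sinh R'+C .$$

For $|x|,|y|\le H$, Taylor expansion gives $|x\cosh x\sinh y-xy|\le C(x^4+y^4)$. Hence (3.6) and (3.7) imply

$$EY^2\le2J+C.$$

Now apply the second inequality in (3.5) to $2X$, conditionally on $\xi'$. Then use $Y^2\le2EY^2+2(Y-EY)^2$ and the first inequality in (3.5). For $\vartheta$ smaller than a constant, this gives

$$Ee^{2X}\le Ee^{\pi^2\vartheta^2Y^2/2}\le e^{C\vartheta^2(J+1)} .$$

Since $Ee^X\ge1$, it follows that, for regular $A$ and $A'$,

$$E\big[(e^X-1)^2\mid A,A'\big]\le e^{C\vartheta^2(J+1)}-1. \tag{3.10}$$

*Conclusion.* Draw $f$ conditionally on $\Omega$, and then draw $n$ observations from $f$. The chi-squared divergence of the resulting mixture from $\mu^{\otimes n}$ is

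$$E\big[(1+\langle u,u'\rangle)^n-1\mid\Omega\cap\Omega'\big]\le E\big[e^X-1\mid\Omega\cap\Omega'\big]\le C\big(Ee^{C\vartheta^2(J+1)}-1\big)^{1/2}.$$

The first inequality uses $1+\langle u,u'\rangle=\int ff'\,d\mu\ge0$. The second uses (3.10), the Cauchy–Schwarz inequality and $P(\Omega)\ge c$.

In the last expectation, $J$ is binomial with parameters $s$ and $1/s$, so that $Ee^{tJ}\le\exp(e^t-1)$. Thus the divergence tends to 0 with $\vartheta$, uniformly in $s$ and $D$. For $\vartheta\le c$, the total variation distance is less than $\beta-\alpha$. Every level $\alpha$ test then has average power less than $\beta$, and (3.9) completes the proof. □

The two bounds combine to give the main result.

THEOREM 3.3. (i) *If $M$ is homogeneous and its eigenspaces can be numbered so that $d_k\asymp k^\gamma$ with $\gamma>0$, then*

$$n^*(N)\asymp N^{(2\gamma+2)/(2\gamma+1)}\qquad\text{as }N\to\infty.$$

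*The data-driven test attains this order.*

(ii) *If $M$ is homogeneous and the series $\sum_kd_k^{-z}$ has abscissa of convergence $1/\gamma\in(0,\infty)$, then*

$$\limsup_{N\to\infty}\frac{\log n^*(N)}{\log N}=\frac{2\gamma+2}{2\gamma+1}.$$

(iii) *If $M$ is homogeneous and $d_k$ does not tend to infinity, then $n^*(N)=\infty$ for all large $N$.*

(iv) *For every $M$, $n^*(N)\ge cN^{2m/(2m-1)}$ for all large $N$.*

PROOF. (i) The upper bound is (3.1). For the lower bound, apply Theorem 3.2 with $F_j=E_j$, $H=1$, $\varepsilon=1$ and $D=Cs^{2\gamma}$. It gives

$$n^*(N)\ge cs^{\gamma+1}\qquad\text{whenever }N\ge Cs^{(2\gamma+1)/2}. \tag{3.11}$$

Take the largest admissible $s$.

(ii) Number the eigenspaces so that $d_k$ is nondecreasing. Then $\gamma=\liminf\log d_k/\log k$. Theorem 3.1 applies with every exponent in $(0,\gamma)$, which gives the upper bound. If $\gamma'>\gamma$, then $d_k\le k^{\gamma'}$ for infinitely many $k$. For these $k$, (3.11) holds with $s=\lfloor\sqrt k\rfloor$ and with $\gamma'$ in place of $\gamma$.

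(iii) Suppose that $d_k\le D$ for infinitely many $k$. For each such $k$, choose a unit vector $\phi_k\in E_k$. Then $\sup|\phi_k|\le\sqrt D$. Thus $f_k=1+\phi_k/\sqrt D$ belongs to $\mathcal F$, and $\Delta(f_k)\ge D^{-3/2}$. The equal mixture of $K$ of the corresponding sampling distributions has chi-squared divergence at most $2^n/K$ from $\mu^{\otimes n}$. Let $K\to\infty$.

(iv) Hörmander's theorem on the spectral function [11] states that, for a constant $c_M>0$ and uniformly in $x$,

$$\sum_{\lambda_k\le t^2}\Pi_k(x,x)=c_Mt^m+O(t^{m-1}),\qquad t\geq1.$$

Let $F_j$ be the sum of the $E_k$ with $jL<\sqrt{\lambda_k}\le(j+1)L$. If the constant $L$ is large enough, then $Q_j(x,x)\asymp j^{m-1}$, uniformly in $x$ and $j\ge1$. So Theorem 3.2 applies with $H=C$ and $D=Cs^{2(m-1)}$. This gives (3.11) with $\gamma=m-1$. □

REMARK. Under the hypothesis of (i), the power of $\rho$ in (3.2) cannot be reduced either, even for alternatives arbitrarily close to uniformity. The densities in Theorem 3.2 have $\Delta^{-1}\le C\varepsilon^{-2}s^{(2\gamma+1)/2}$ and $\rho\le Cs^{(2\gamma+1)/2}$, and they require of order $\varepsilon^{-2}s^{\gamma+1}$ observations.

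REMARK. Some restriction on the alternatives is needed. On $S^m$, place equal masses at $K$ independent uniform points, and spread each mass uniformly over a small cap. As the caps shrink, $\Delta\to\infty$ almost surely. However, after averaging over the points, a sample of size $n$ is within total variation distance $n^2/K$ of a uniform sample.

**4. Examples: spheres, projective spaces, tori and Lie groups.** Theorem 3.3 reduces the calculation of the exponent to the counting of multiplicities.

4.1. *Spheres and projective spaces.* On a two-point homogeneous manifold, $d_k\asymp k^{m-1}$. Combining (2.3) with Theorems 3.1 and 3.3 gives the following.

COROLLARY 4.1. *Let $M$ be a sphere or a projective space of real dimension $m\ge2$, with its standard metric. The data-driven test has power at least $\beta$ against $f\in\mathcal F$ whenever*

$$n\ge C\,N(f)^{2m/(2m-1)} .$$

*Conversely, if $N$ is large and $n\le cN^{2m/(2m-1)}$, then every level $\alpha$ test has power less than $\beta$ against some $f\in\mathcal F$ with $N(f)\le N$.*

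On $S^2$, the kernels are $p_k(\mathbf x,\mathbf y)=\sqrt{2k+1}\,P_k(\mathbf x'\mathbf y)$, where $P_k$ is a Legendre polynomial. One can take $r=3$ and

$$v_k=\frac1{\sqrt k\log(ek)}+\frac{\min(1,q/k)}{\sqrt q},\qquad k\le q^2 .$$

The exponent is $4/3$ on $S^2$ and $\mathbb RP^2$, and $6/5$ on $SO(3)\cong\mathbb RP^3$. On the circle, Theorem 3.3(iii) applies.

4.2. *Tori.* On $\mathbb R^m/2\pi\mathbb Z^m$, the multiplicity of the eigenvalue $j$ is the number $r_m(j)$ of representations of $j$ as a sum of $m$ squares. For $m\ge5$, $r_m(j)\asymp j^{m/2-1}$; see [9]. Hence

$$n^*(N)\asymp N^{m/(m-1)},\qquad m\ge5.$$

For $m\le4$, Jacobi's four-square formula gives $0<r_m(4^i)\le r_4(4^i)=24$ for $i\geq1$. In these dimensions $n^*(N)=\infty$ for all large $N$.

4.3. *Compact Lie groups.* On a group it is natural to give a separate weight to each irreducible representation, as in Sepehri [22]. The proofs of Theorems 3.1, 3.2 and 3.3(i)–(iii) use only an orthogonal decomposition of the mean-zero functions into finite-dimensional spaces of smooth functions with $\Pi_k(x,x)=d_k$. They therefore apply when the $E_k$ are the real spaces generated by the matrix coefficients of the nontrivial irreducible representations $\varpi$, with $\Delta$ and $n^*$ defined accordingly. The dimensions are then $(\dim\varpi)^2$ or $2(\dim\varpi)^2$.

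For a simply connected compact simple group with Coxeter number $h$, Larsen and Lubotzky [16] proved that $\sum_\varpi(\dim\varpi)^{-z}$ has abscissa of convergence $2/h$. Thus, for this larger class of tests,

$$\limsup_{N\to\infty}\frac{\log n^*(N)}{\log N}=\frac{2h+2}{2h+1}.$$

For $SU(p)$, the Coxeter number is $p$.

**5. Comparison with tests based on a cut-off.** Let $M=S^m$ with $m\ge2$, and number the eigenspaces by degree. Put $\nu_j=d_1+\cdots+d_j\asymp j^m$. Let $S_j$ be the statistic $T_n$ with $a_1=\cdots=a_j=1$ and all other weights zero. Jupp's [14] test compares $S_{\hat k}$ with the upper $\alpha$ quantile of $\chi^2_{\nu_1}$, where $\hat k$ is the smallest maximizer of $S_j-\nu_j\log n$.

PROPOSITION 5.1. *There are densities $f_k\in\mathcal F$ on $S^m$, with $N(f_k)\asymp k^{(m-1)/2}\log k$, against which the power of Jupp's test based on $n=\nu_k$ observations tends to $\alpha$ as $k\to\infty$.*

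PROOF. A standard normal vector in $E_k$ has variance $d_k$ at each point. By Bernstein's inequality on great circles, its supremum norm is at most twice its largest absolute value on a $1/(2k)$-net. A union bound therefore gives a unit vector $\phi_k\in E_k$ with $\sup|\phi_k|\le C_1\sqrt{\log k}$. Put

$$f_k=1+\frac{\phi_k}{C_1\sqrt{\log k}} .$$

The order of $N(f_k)$ follows from (2.3).

For $n=\nu_k$, Lemma 2.1 gives $E_{f_k}S_j\le2\nu_j$ and $\operatorname{var}_{f_k}S_j\le C\nu_j$ for all $j$. If $\hat k\ne1$, then $S_j>(\nu_j-\nu_1)\log n\ge\frac12\nu_j\log n$ for some $j\ge2$. By Chebyshev's inequality,

$$P_{f_k}(\hat k\ne1)\le C(\log n)^{-2}\sum_j\nu_j^{-1}\to0 .$$

For $k\ge3$, the first two moments of an observation are the same as under uniformity. The central limit theorem then shows that $S_1$ converges in distribution to $\chi^2_{\nu_1}$. □

For the same densities, any nonincreasing sequence $a_j^2$ has $|w|^2\ge a_k^4\nu_k$, and hence $E_{f_k}U_w/|w|\le n/\sqrt{\nu_k}$.

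On $S^2$, with $N=N(f_k)$, Jupp's test therefore still fails at a sample size $N^{4-o(1)}$. Every statistic with nonincreasing weights has negligible signal-to-noise ratio up to a sample size $N^{2-o(1)}$. The test of Section 2.3 succeeds with $CN^{4/3}$ observations. These comparisons concern orders of magnitude only; the constants have not been optimized.

## APPENDIX: PROOF OF PROPOSITION 2.3

Call a kernel *radial* if it is a function of the distance. Products and compositions of radial kernels are radial. For radial $g$ and uniform $y$, the distribution of $g(x,y)$ does not depend on $x$. The constant 1 and the $p_k$ form an orthonormal basis of the square-integrable radial kernels; see [7]. Expansion of $g$ in this basis gives

$$\int gu\,d\mu=0,\qquad|\langle u,gu\rangle|\le\|g\|\Delta,\qquad\|gu\|^2\le\|g\|^2\Delta. \tag{A.1}$$

The last inequality uses $\|\Pi_ku\|^2/d_k\le\delta_k\le\Delta$. For radial $h$, put

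$$U(h)=\sum_{i<j}h(x_i,x_j),\qquad\mathcal V(h)=n^2\iint\min(h^2,1)\,d\mu\,d\mu .$$

The first lemma compares smooth functions of $U(h)$ by Lindeberg's replacement method. The second allows the smoothing to be removed.

LEMMA A.1. *Fix $\Lambda>0$ and a bounded smooth function $\Psi$ with three bounded derivatives. If $n\to\infty$ and $n\Delta\to0$, then*

$$E_f\Psi(U(h)-t)-E_0\Psi(U(h)-t)\to0,$$

*uniformly in $t$ and in radial $h$ with $\mathcal V(h)\le\Lambda$.*

PROOF. Fix $0<\varepsilon<1$. Below, $C$ may depend on $\Lambda$ and $\Psi$ but not on $\varepsilon$, whereas the $O$ and $o$ terms may depend on $\varepsilon$.

Write $h=h_0+g+\ell$, where $\ell=h\mathbf 1\{|h|>\varepsilon\}$, $h_0$ is constant and $g$ has mean 0. Then

$$|g|\le2\varepsilon,\qquad h_0^2+\|g\|^2\le\Lambda/n^2,\qquad\omega:=\mu\{y:\ell(x,y)\ne0\}\le\Lambda/(\varepsilon n)^2 .$$

The constants $h_0$ and $t$ can be absorbed by translating $\Psi$.

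Changing the distribution of one observation at a time expresses the difference of expectations as a sum of $n$ terms of the form

$$I=E\int u(x)\,\Psi\big(W+V(x)+L(x)\big)\,d\mu(x).$$

Here $y_1,\ldots,y_{n-1}$ are independent, each with density 1 or $f$, and

$$W=\sum_{i<j}(g+\ell)(y_i,y_j),\qquad V(x)=\sum_jg(x,y_j),\qquad L(x)=\sum_j\ell(x,y_j).$$

It suffices to prove that $n|I|\le C\varepsilon+o(1)$.

*Small values of $h$.* The mean $\bar V=EV$ equals $gu$ times the number of $y_j$ with density $f$. Hence $\sup|\bar V|\le C$, and (A.1) gives $\|\bar V\|^2\le\Lambda\Delta=o(1/n)$. The centered sum $\tilde V=V-\bar V$ satisfies $E\tilde V(x)^2\le C/n$. Rosenthal's inequality gives $E|\tilde V(x)|^3\le C(n^{-3/2}+\varepsilon/n)$. Thus

$$E\|V\|^2\le C/n,\qquad E\int|V|^3d\mu\le\{C\varepsilon+o(1)\}/n. \tag{A.2}$$

If $g_*$ is radial and $\|g_*\|\le C/n$, then bounding the mean and the variance by (A.1) gives

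$$E\Big|\sum_j(g_*u)(y_j)\Big|\le C\Delta+C(\Delta/n)^{1/2}=o(1/n). \tag{A.3}$$

In particular, $E|\int uV\,d\mu|=o(1/n)$.

The same bound holds for $E|\int uV^2d\mu|$. To see this, note first that the bound on $\|\bar V\|$ allows $V$ to be replaced by $\tilde V=\sum_j\tilde g_j$, where $\tilde g_j=g(\cdot,y_j)-Eg(\cdot,y_j)$.

Each diagonal term $\int u\tilde g_j^2\,d\mu$ differs from $\int u(x)g(x,y_j)^2d\mu(x)$ by at most

$$B\big(2\|g\|\|gu\|+\|gu\|^2\big)=o(n^{-2}).$$

So the sum of the diagonal terms is controlled by (A.3), with $g_*$ the pointwise square of $g$.

The terms $\int u\tilde g_i\tilde g_j\,d\mu$ with $i<j$ are centered and uncorrelated. Each is obtained by centering $k(y_i,y_j)$ in both variables, where

$$k(y,z)=\int u(x)g(x,y)g(x,z)\,d\mu(x).$$

Each therefore has variance at most $B^2\|k\|^2$. The composition $g\circ g$ is radial and bounded by $\|g\|^2$. By (A.1),

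$$\|k\|^2=\iint u(x)u(x')\,\{(g\circ g)(x,x')\}^2\,d\mu\,d\mu\le\Delta\|g\|^4 .$$

Hence the sum of the off-diagonal terms has standard deviation $O(\sqrt\Delta/n)=o(1/n)$, as required.

Since $\int u\,d\mu=0$, a second-order Taylor expansion of $\Psi$ about $W$, together with (A.2), now gives

$$\Big|E\int u\,\Psi(W+V)\,d\mu\Big|\le\{C\varepsilon+o(1)\}/n. \tag{A.4}$$

*Large values of $h$.* Let $W_j$ be $W$ with the terms involving $y_j$ removed. Let $J(x)$ be the number of $j$ with $\ell(x,y_j)\ne0$. Write

$$\Psi(W+V+L)-\Psi(W+V)=\sum_j\big\{\Psi(W_j+\ell(x,y_j))-\Psi(W_j)\big\}+\mathcal R(x). \tag{A.5}$$

Consideration of the cases $J=0$, $J=1$ and $J\geq2$ shows that

$$|\mathcal R|\le CJ(J-1)+C\sum_j\mathbf 1\{\ell(x,y_j)\ne0\}\min\big(1,|W-W_j|+|V(x)|\big).$$

The first term has mean at most $C(nB\omega)^2=O(n^{-2})$.

For the second term, put $\eta_j(z)=E\min(1,|\sum_{i\ne j}g(z,y_i)|)$. The argument for (A.2) gives $\int\eta_j\,d\mu=O(n^{-1/2})$. If $\ell(x,y_j)\ne0$, then $g(x,y_j)=-h_0$. In that case the conditional mean of the minimum, given $y_j$, is at most

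$$\eta_j(x)+\eta_j(y_j)+|h_0|+nB\omega.$$

Integrating over $x$ and $y_j$ bounds the $j$th summand by $B\omega\cdot o(1)=o(n^{-2})$. Hence $E\int|\mathcal R|\,d\mu=o(1/n)$.

Finally, $W_j$ is independent of $y_j$. For each real $w$, the kernel $\Psi(w+\ell)-\Psi(w)$ is radial and has norm $O(1/n)$. By the first two parts of (A.1), each term of the sum in (A.5) contributes $O(\Delta/n)=o(n^{-2})$ to $I$. With (A.4), this proves that $n|I|\le C\varepsilon+o(1)$. □

LEMMA A.2. *There is an absolute constant $C$ such that, for each fixed $\Lambda\ge8$,*

$$\limsup_{n\to\infty}\ \sup_{h,t}P_0\big(|U(h)-t|\le1\big)\le C\Lambda^{-1/12}.$$

*The supremum is over real $t$ and over radial $h$ that have median $0$ under $\mu\otimes\mu$ and satisfy $\mathcal V(h)=\Lambda$.*

PROOF. Regard $h$ as a random variable under $\mu\otimes\mu$, and let $h'$ be an independent copy. Since 0 is a median,

$$\int_0^1\big(1-|Ee^{i\tau h}|^2\big)d\tau=E\Big\{1-\frac{\sin(h-h')}{h-h'}\Big\}\ge cE\min(h^2,1).$$

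So there is $\tau\in(0,1]$ for which $\zeta=Ee^{i\tau h}$ satisfies $c\Lambda/n^2\le1-|\zeta|^2\le4\Lambda/n^2$. Write $e^{i\tau h}=\zeta(1+g)$. Then $g$ is a complex radial kernel with mean 0, and $\|g\|^2\asymp\Lambda/n^2$ for large $n$.

The next step is the decoupling device of Costello, Tao and Vu [3]. Put $q=\lfloor n/2\rfloor$. Let $U'$ be obtained from $U=U(h)$ by replacing $x_1,\ldots,x_q$ with independent copies $x_1',\ldots,x_q'$. Conditioning on the other observations and using the Cauchy–Schwarz inequality gives

$$P_0(|U-t|\le1)^2\le P_0(|U-U'|\le2).$$

Given the $x_j$ and $x_j'$ with $j\le q$, the difference $U-U'$ is a constant plus $\sum_{j>q}D(x_j)$, where

$$D(y)=\sum_{j\le q}\{h(x_j,y)-h(x_j',y)\}.$$

Esseen's concentration inequality (Chapter 2 of [18]) states that a sum of $k$ independent identically distributed variables $X_j$ lies in any given interval of length 4 with probability at most $C[kE\min\{(X_1-X_2)^2,1\}]^{-1/2}$. Since $|e^{i\tau a}-e^{i\tau b}|^2\le4\min\{(a-b)^2,1\}$, it follows that

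$$P_0(|U-t|\le1)^2\le E\min\Big(1,\frac C{\sqrt n\,Y}\Big),\qquad Y=\Big\|e^{i\tau D}-\int e^{i\tau D}d\mu\Big\|. \tag{A.6}$$

Now

$$e^{i\tau D(y)}=|\zeta|^{2q}\prod_{j\le q}\{1+g(x_j,y)\}\{1+\bar g(x_j',y)\},$$

and $|\zeta|^{2q}\to1$. For each $y$, the factors are independent with mean 1. The terms of degree at least two in the product therefore have total mean square

$$(1+\|g\|^2)^{2q}-1-2q\|g\|^2=O(n^{-2}).$$

The linear terms integrate to 0 in $y$. Thus

$$\sqrt n\,Y\ge c\sqrt\Lambda\,\|\Xi\|-o_P(1), \tag{A.7}$$

where

$$\Xi=\frac1{\sqrt q}\sum_{j\le q}\xi_j,\qquad\xi_j=\frac{g(x_j,\cdot)+\bar g(x_j',\cdot)}{\sqrt2\,\|g\|}.$$

The $\xi_j$ are independent, identically distributed and centered in a real Hilbert space, with $E\|\xi_j\|^2=1$ and $\|\xi_j\|\le\sqrt2$. Let $\lambda$ be the largest eigenvalue of their covariance operator, and put $\eta=\Lambda^{-1/3}\le1/2$. There are two cases.

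If $\lambda\le\eta$, then $\operatorname{var}\|\Xi\|^2\le2\lambda+2/q$. Chebyshev's inequality gives $P(\|\Xi\|\le\eta)\le C\eta+o(1)$.

If $\lambda>\eta$, then the Berry–Esseen theorem along a leading eigenvector gives $P(\|\Xi\|\le\eta)\le\sqrt\eta+o(1)$.

By (A.6) and (A.7), in both cases

$$P_0(|U-t|\le1)^2\le C\sqrt\eta+\frac C{\eta\sqrt\Lambda}+o(1)\le C\Lambda^{-1/6}+o(1),$$

uniformly in $h$ and $t$. □

PROOF OF PROPOSITION 2.3. Suppose that the proposition is false. Then there is a sequence of $(n,f,h,t)$ with $n\Delta\to0$ along which the two probabilities differ by more than some $\varepsilon>0$. After passing to a subsequence, either $n$ is constant or $n\to\infty$.

Suppose that $n$ is constant. Let $\varphi$ be a Haar-distributed isometry. By invariance, $U(h)$ has the same distribution under $f$ as under the mixture of the sampling distributions of $f\circ\varphi$. This mixture has chi-squared divergence $E(1+\langle u,u\circ\varphi\rangle)^n-1$ from $\mu^{\otimes n}$. The kernel $E\,u(\varphi x)u(\varphi y)$ is the orthogonal projection of $u\otimes u$ onto the radial kernels, namely $\sum_k\delta_kp_k$. Hence

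$$E\langle u,u\circ\varphi\rangle^2=\Delta^2\to0.$$

Since $|\langle u,u\circ\varphi\rangle|\le B$, the divergence tends to 0. This is a contradiction.

Suppose that $n\to\infty$. Subtract a constant from $h$, and adjust $t$, so that 0 is a median of $h$. Choose $\Lambda$ so that the bound in Lemma A.2 is less than $\varepsilon$. Let $\Psi$ be a smooth nondecreasing function equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. The function $z\mapsto\mathcal V(zh)$ is continuous and vanishes at 0. So, along a further subsequence, one of the following two cases always holds.

In the first case, $\mathcal V(zh)<\Lambda$ for all $z>0$. Lemma A.1 then applies to $\Psi(z\{U(h)-t\})$, uniformly in $z$. Letting $z\to\infty$ shows that the difference of the probabilities tends to 0.

In the second case, $h$ and $t$ can be rescaled so that $\mathcal V(h)=\Lambda$. Then

$$\Psi(U(h)-t)\le\mathbf 1\{U(h)>t\}\le\Psi(U(h)-t+1).$$

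By Lemma A.1, the probabilities differ by at most $P_0(|U(h)-t|\le1)+o(1)$. By Lemma A.2, this is eventually less than $\varepsilon$.

Both cases give a contradiction. □
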